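\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newcommand{\TLP}{T_{\mathrm{LP}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\eps}{\varepsilon}

\title{Integrality Gaps and Unique-Games Hardness beyond Two for
Non-Splitting Coflow Scheduling with Optical Circuit Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a heterogeneous parallel network, every flow of a coflow is sent through one of $m$ cores, each of which is an Electronic Packet Switch (EPS) or an Optical Circuit Switch (OCS) with all-stop or not-all-stop reconfiguration. Chen gave approximation algorithms for this model, based on a linear program (LP) that charges one reconfiguration delay per circuit. The lower bounds we know of, on the integrality gap of the makespan LP and on the approximability of the makespan and of the weighted completion time, do not exceed $2$. This paper shows that $2$ is not the limit. The integrality gap of the makespan LP is at least $2.9$ for all-stop OCS cores and at least $5/2$ for not-all-stop OCS cores, when the number of cores is unrestricted. It is at least $5/2$ already for one coflow on two all-stop cores. Under the Unique Games Conjecture, the total coflow completion time is $\mathcal{NP}$-hard to approximate within $7/3$ on one EPS core and one OCS core, with unit weights and zero release times, in either reconfiguration model and whether or not flows may be split. Both results use the load at one endpoint of a flow to force a circuit at its other endpoint. We also show that the makespan on three OCS cores is $\mathcal{NP}$-hard to approximate within any factor below $2$, and that the reconfiguration-aware heuristic Greedy-R has ratio at least $N$ on two cores with $N$ ports. We do not prove that these bounds are tight.

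\medskip\noindent\textbf{Keywords:} Coflow, optical circuit switch, heterogeneous parallel network, integrality gap, hardness of approximation.
\end{abstract}

\section{Introduction}\label{sec:intro}
A coflow is a set of flows that is complete only when all of its flows are. In a data center with several switching fabrics, called \emph{cores}, a scheduler chooses a core for every flow and then orders the traffic on each core. The usual objectives are the makespan and the total weighted coflow completion time (WCT).

\textbf{Background: switching fabrics.} An Electronic Packet Switch (EPS) limits only the total rate at each port. An Optical Circuit Switch (OCS) must establish a circuit before two ports can communicate. The resulting delay halts these two ports in the \emph{not-all-stop} model and the entire core in the \emph{all-stop} model.

\textbf{Approximation guarantees.} Chen~\cite{Chen25} studied non-splitting schedules on $m$ cores of all three types, where one circuit may serve several flows. His algorithms round a linear program (LP) and have ratio $O(\min\{\tau,m\})$ for both objectives, where $\tau$ is the largest number of flows at a port. The makespan bound $\TLP$ of the LP also serves as a certificate for the returned schedule. He gave an instance with $\OPT/\TLP\ge 2m/(m+1)$ and left the true integrality gap open. For the classical assignment LP the gap is exactly $2$~\cite{LST90}, and for the WCT on one EPS core with divisible bandwidth the approximation threshold is also $2$~\cite{SS13,CKPYY19}. One might therefore hope to improve both guarantees to $2$. We show that this is impossible for makespan guarantees relative to $\TLP$, and impossible for the WCT if the Unique Games Conjecture (UGC) holds and $\mathcal P\ne\mathcal{NP}$.

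\textbf{Technical challenge.} Lower bounds for unrelated machines usually give every job its own set of admissible machines. Here a core has only a rate and a delay, so a core that can carry a flow can also carry every smaller flow. We create the missing restrictions from the two endpoints of a flow. A port with many tiny flows to distinct partners must keep almost all of them on the slow cores, since circuits on the fast core are expensive. A larger flow at that port is then pushed to the fast core, where it uses up a circuit at its \emph{other} endpoint as well. In turn, a port that has used up its circuits pushes its remaining flows to the slow cores. A fractional or random schedule escapes these implications at little cost, whereas a single integral schedule must obey all of them.

\subsection{Our Contributions}
Table~\ref{tab:results} summarizes the results.
\begin{itemize}
\item \textbf{Integrality gap.} The gap of the makespan LP is at least $29/10$ for all-stop cores and at least $5/2$ for not-all-stop cores, when $m$ is unrestricted. The latter bound holds already for the port busy times, so better single-core schedulers cannot avoid it. For two all-stop cores and one coflow, the gap is at least $5/2$ (Theorem~\ref{thm:gap}).
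\item \textbf{Total weighted coflow completion time.} Under the UGC, every factor below $243/104>7/3$ is $\mathcal{NP}$-hard on one EPS core and one OCS core, even with unit weights and zero release times (Theorem~\ref{thm:wct}).
\item \textbf{Algorithms for the makespan.} Two short constructions concern algorithms that do not use the LP. Every factor below $2$ is $\mathcal{NP}$-hard on three OCS cores. The heuristic Greedy-R, whose worst case was left open in~\cite{Chen25}, has ratio at least $N$ on two cores with $N$ ports (Section~\ref{sec:other}).
\end{itemize}

\begin{table}[!t]
\caption{Lower bounds; each value is approached arbitrarily closely.}
\label{tab:results}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|c|c|}
\hline
Quantity & Setting & Previous & This paper\\ \hline
$\OPT/\TLP$ & all-stop cores & $2$~\cite{Chen25} & $29/10$\\ \hline
$\OPT/\TLP$ & not-all-stop cores & $2$~\cite{Chen25} & $5/2$\\ \hline
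$\OPT/\TLP$ & two all-stop cores, one coflow & $2$~\cite{Chen25} & $5/2$\\ \hline
Hardness, WCT & one EPS core and one OCS core & $2$~\cite{SS13} & $243/104$ (UGC)\\ \hline
Hardness, makespan & general networks & $3/2$~\cite{Fer25} & $2$\\ \hline
Ratio of Greedy-R & one EPS core and one OCS core & -- & $N$\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} fixes the model. Sections~\ref{sec:makespan} and~\ref{sec:wct} treat the makespan and the WCT, respectively, and Section~\ref{sec:conclusion} lists what remains open. The appendix contains the reduction from Unique Games.

\section{Related Work}\label{sec:related}
\subsection{Coflow Scheduling in EPS-based Networks}
The WCT problem contains concurrent open shop, which is hard to approximate within $2-\eps$. This was proved under the UGC by Bansal and Khot~\cite{BK10} and Kumar \textit{et al.}~\cite{KMTV11}, and under $\mathcal P\neq\mathcal{NP}$ by Sachdeva and Saket~\cite{SS13}. Chowdhury \textit{et al.}~\cite{CKPYY19} obtained a randomized $(2+\eps)$-approximation when bandwidth is divisible. The makespan problem on identical EPS cores is minimum-congestion routing in a Clos network, for which Ferreira \textit{et al.}~\cite{Fer25} gave a $9/5$-approximation and proved hardness below $3/2$.

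\subsection{Coflow Scheduling in OCS-based and Hybrid Networks}
Sunflow~\cite{Sunflow} and Reco-Sin~\cite{Reco} are $2$-approximations for one coflow on one not-all-stop and one all-stop core, respectively. Wang \textit{et al.}~\cite{Wang26} gave an $O(m)$-approximation for the WCT on not-all-stop cores. The closest work to ours is~\cite{Chen25}, whose model and LP we adopt. Its example with $m+1$ flows and its observation on all-stop cores, inequality~\eqref{eq:coupling} below, each yield a gap approaching $2$. Chen later obtained constant-factor guarantees for non-splitting schedules by iterative relaxation~\cite{Chen26}.

\subsection{Lower-Bound Techniques}
For splittable jobs with setup times on unrelated machines, Correa \textit{et al.}~\cite{Correa15} showed that the assignment LP has gap $3$. Jansen \textit{et al.}~\cite{JMM19} proved logarithmic lower bounds for job classes on unrelated machines. Both works use arbitrary job-dependent machine data, which our model lacks. As in~\cite{Correa15}, we exploit that the LP pays little setup time for work that is spread over several machines. Distributing a fractional excess along a long path is an idea known from graph balancing~\cite{EKS14}. Our passage from a finite instance to Unique-Games hardness follows the method of Kumar \textit{et al.}~\cite{KMTV11} for strict constraint satisfaction problems. What is new in Section~\ref{sec:wct} is the instance.

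\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Network Model}
All $m$ cores connect the same $N$ input ports and $N$ output ports. Core $q$ has rate $r_q$ and reconfiguration delay $\delta_q$, where $\delta_q=0$ for an EPS core. On an EPS core, the total rate at each port is at most $r_q$. On an OCS core, the circuits form a matching at all times, and each circuit has rate $r_q$. There are no circuits at time $0$. Establishing one halts its two ports on the core (not-all-stop) or all ports of the core (all-stop) for time $\delta_q$. An all-stop core may change any number of circuits in one such period. A circuit may carry any number of flows of its port pair.

\subsection{Traffic Model and Objectives}
A flow $f$ has a size $d_f$ and a port pair $e(f)$, and it is sent entirely through one core. A coflow $k$ has at most one flow per port pair and completes at the time $C_k$ at which its last flow does. All release times in this paper are zero. We minimize $\max_k C_k$ or $\sum_k w_kC_k$, and $\OPT$ is the optimum of the objective under discussion. In makespan instances, every flow is a coflow of its own unless stated otherwise. Idle ports are added as needed to make the numbers of inputs and outputs equal.

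Fix an assignment of flows to cores. For a port $v$, let $\rho_{vq}$ be its data on core $q$ divided by $r_q$, and let $\deg_q(v)$ be its number of distinct partners on $q$. The makespan is at least the \emph{busy time} $T_{vq}=\rho_{vq}+\delta_q\deg_q(v)$. An all-stop core needs $\deg_q(v')$ reconfiguration periods for every port $v'$, and no port transmits during them. Hence, for every all-stop core $q$~\cite{Chen25},
\begin{equation}\label{eq:coupling}
\text{makespan}\ \ge\ \rho_{vq}+\delta_q\deg_q(v')\qquad\text{for all ports } v,v'.
\end{equation}
Let $\IP$ be the minimum of $\max_{v,q}T_{vq}$ over all assignments.

\section{Lower Bounds for Minimizing the Makespan}\label{sec:makespan}
\subsection{LP Relaxation}
The program LP($T$) of~\cite{Chen25} has a variable $x_{fq}\ge0$ for every flow and core and a variable $y_{eq}\ge0$ for every port pair and core:
\begin{subequations}\label{eq:lp}
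\begin{align}
&\textstyle\sum_q x_{fq}=1 &&\forall f,\\
&\textstyle\sum_{f:\,v\in e(f)}\frac{d_f}{r_q}x_{fq}+\delta_q\sum_{e\ni v}y_{eq}\le T &&\forall v,q,\label{lp:port}\\
&x_{fq}\le y_{e(f)q} &&\forall f,q,\\
&x_{fq}=0\quad\text{if } d_f/r_q+\delta_q>T &&\forall f,q.\label{lp:allowed}
\end{align}
\end{subequations}
Let $\TLP$ be the least $T$ for which LP($T$) is feasible. Then $\TLP\le\IP\le\OPT$. We call the left-hand side of~\eqref{lp:port} the \emph{LP load} of port $v$ on core $q$.

\subsection{A Forcing Tree}
Our instances have one fast core and one or more slow cores, and their main part is a tree whose vertices are ports. An edge $e$ carries a volume $b_e$, of which the LP sends a fraction $z_e$ through the fast core. At each port, the LP may use about $\lambda$ fast circuits and one unit of slow volume. We show that an integral solution fails even with two fast circuits and any slow volume below $c$.

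\begin{lem}\label{lem:tree}
Let $(\lambda,c)=(\frac65,\frac32)$ or $(\lambda,c)=(\frac{20}{19},\frac{17}{12})$, and let $\eps>0$. There is a finite tree with rational edge weights $b_e\in(0,\frac56]$ and fractions $z_e\in[0,1]$ such that:
\begin{itemize}
\item[(a)] every vertex $v$ satisfies $\sum_{e\ni v}z_e\le\lambda+\eps$ and $\sum_{e\ni v}(1-z_e)b_e\le1+\eps$;
\item[(b)] if a set $F$ of edges has at most two edges at every vertex, then some vertex $v$ satisfies $\sum_{e\ni v,\,e\notin F}b_e\ge c$.
\end{itemize}
\end{lem}
\begin{proof}
\emph{Parameters.} Let $t^*=(c-1)/(c\lambda)$. It equals $\frac5{18}$ or $\frac{19}{68}$, so $t^*<\frac13$. For $t\in[0,t^*]$, let $\ell(t)=3$ if $t\le\frac15$ and $\ell(t)=2$ otherwise, and define
\begin{equation*}
\alpha(t)=\frac{\lambda(1-t)}2,\qquad \beta(t)=\lambda t,\qquad
s(t)=\frac{2(c-1-c\lambda t)}{\lambda(1-3t)},\qquad g(t)=\frac{c-s(t)}{\ell(t)}.
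\end{equation*}
In the two cases, $s(t)$ equals $\frac{5-18t}{6(1-3t)}$ and $\frac{19-68t}{24(1-3t)}$, respectively. Thus $s$ decreases strictly from $s(0)\le\frac56$ to $s(t^*)=0$. Moreover, $0<g\le\frac34$ and $\alpha,\beta\in[0,1]$. We claim that, for every $t$,
\begin{align}
\alpha+\ell\beta&\le\lambda, & s(1-\alpha)+\ell g(1-\beta)&=1,\label{eq:blocker}\\
2\alpha+\beta&=\lambda, & 2s(1-\alpha)+g(1-\beta)&\le1.\label{eq:hub}
\end{align}
The first relation of~\eqref{eq:blocker} is equivalent to $t\le1/(2\ell-1)$, which holds by the choice of $\ell$. For the second, note that $s(\alpha-\beta)=c-1-c\beta$, so its left-hand side is $c(1-\beta)-s(\alpha-\beta)=1$. The first relation of~\eqref{eq:hub} is immediate. We check the last inequality in each case.

For $(\lambda,c)=(\frac65,\frac32)$, multiplication by $30(1-3t)$ turns it into
\[
(5-18t)(4+6t)+(4-9t)(5-6t)/\ell\le30(1-3t).
\]
For $\ell=3$ this is $270t^2-75t+10\ge0$, which holds because the discriminant is negative. For $\ell=2$ it is $27t(6t-1)\ge0$, which holds for $t>\frac15$.

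For $(\lambda,c)=(\frac{20}{19},\frac{17}{12})$, multiplication by $456(1-3t)$ turns it into
\[
(19-68t)(18+20t)+(15-34t)(19-20t)/\ell\le456(1-3t).
\]
For $\ell=3$ this is $3400t^2-626t+57\ge0$, and the discriminant is again negative. For $\ell=2$ it is $2040t^2-102t-57\ge0$. This polynomial equals $\frac{21}5$ at $t=\frac15$ and increases from there on.

\emph{Construction.} Take a large integer $n$. For $h=0,\dots,n$, a subscript $h$ denotes the value of a function at $t=ht^*/n$. The tree consists of \emph{blockers}, \emph{hubs}, and leaves, and its root is a blocker of level $n$.
\begin{itemize}
\item A blocker of level $h\ge1$ has $\ell_h$ children, which are hubs of level $h-1$. The edges to them have weight $g_h$ and fraction $\beta_h$.
\item A hub of level $h$ has two children, which are blockers of level $h$. The edges to them have weight $s_h$ and fraction $\alpha_h$.
\item A blocker of level $0$ has $n+2$ children, which are leaves. The edges to them have weight $(c-s_0)/n$ and fraction $0$.
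\end{itemize}
Hubs have level less than $n$, so all weights are positive.

\emph{Property (a).} Leaves satisfy it trivially. Blockers of positive level satisfy it by~\eqref{eq:blocker}; the root merely lacks the parent edge. At a blocker of level $0$, the two sums are $\lambda/2$ and $1+2(c-s_0)/n$, by~\eqref{eq:blocker} with $\beta_0=0$. At a hub of level $h$, they are
\[
2\alpha_h+\beta_{h+1}\qquad\text{and}\qquad 2s_h(1-\alpha_h)+g_{h+1}(1-\beta_{h+1}).
\]
Replacing $h$ by $h+1$ in the first term of each sum gives the left-hand sides of~\eqref{eq:hub} at level $h+1$. Since $\alpha$ and $s(1-\alpha)$ are uniformly continuous on $[0,t^*]$, this changes each sum by at most $\eps$ when $n$ is large.

\emph{Property (b).} Suppose that, at every vertex, the edges outside $F$ have total weight less than $c$. We show by induction on $h$ that every blocker of level $h$ has child edges outside $F$ of total weight at least $c-s_h$. For $h=0$, this holds because at most two of the $n+2$ leaf edges are in $F$. Assume it for some $h<n$. The parent edge of a blocker of level $h$ has weight $s_h$, so it must be in $F$. Every hub of level $h$ therefore has both child edges in $F$, and its parent edge is outside $F$. Hence all child edges of a blocker of level $h+1$ are outside $F$, and their total weight is $\ell_{h+1}g_{h+1}=c-s_{h+1}$. At the root we obtain weight $c-s_n=c$, a contradiction.
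\end{proof}

\subsection{Integrality Gap}
It remains to choose slow cores on which a schedule that is almost $5/2$ or $29/10$ times as long as the LP bound still cannot send $c$ times the volume that the LP sends.

\begin{thm}\label{thm:gap}
For every $\eps>0$, there are instances with $\TLP\le1+2\eps$ of the following kinds:
\begin{itemize}
\item[(a)] one coflow, one all-stop core, one further OCS core of either type, and $\OPT\ge5/2$;
\item[(b)] OCS cores of arbitrary types and $\OPT\ge\IP\ge5/2$;
\item[(c)] all-stop cores and $\OPT\ge29/10$.
\end{itemize}
In (b) and (c), the number of cores depends on $\eps$, all cores but one have the same rate and delay, and a port pair may carry many flows.
\end{thm}
\begin{proof}
Fix the tree of Lemma~\ref{lem:tree}, with $(\lambda,c)=(\frac65,\frac32)$ for (a) and (b) and with $(\lambda,c)=(\frac{20}{19},\frac{17}{12})$ for (c). Its two color classes are input and output ports. Let $M$ be a large integer; $o(1)$ refers to $M\to\infty$ with the tree fixed. A \emph{star} is a set of flows from one new input port to distinct new output ports.

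The \emph{fast core} has rate $M^2$ and delay $1/\lambda$. In the LP, every flow on a tree edge $e$ has fraction $z_e$ on the fast core and divides the rest equally among the slow cores. Star flows are divided equally among the slow cores. All flows of a port pair thus have the same $x$-values, and we take these as the $y$-values of the pair. The tree will carry $O(M)$ data. By Lemma~\ref{lem:tree}(a), the LP load of a tree port on the fast core is therefore at most $(\lambda+\eps)/\lambda+o(1)\le1+\eps+o(1)$. In each case below, every flow that uses a core $q$ in this solution has $d_f/r_q+\delta_q\le1$ for large $M$, so~\eqref{lp:allowed} holds. For an integral assignment, let $F$ be the set of tree edges with at least one flow on the fast core.

(a) There is one slow core. It is all-stop and has rate $1$ and delay $1/M$. Edge $e$ carries one flow of size $b_e$, and there is a star of $M+2$ flows of size $1/M^2$. All port pairs are distinct, so the flows can form one coflow. The LP load on the slow core is at most $1+\eps+o(1)$ at tree ports and at most $1+o(1)$ at star ports.

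Suppose that the makespan is less than $5/2$. The fast core has delay $5/6$, so every port has at most two partners on it. Hence the center of the star has at least $M$ partners on the slow core. By Lemma~\ref{lem:tree}(b), some tree port has at least $3/2$ data on the slow core. Now~\eqref{eq:coupling} gives makespan at least $3/2+1$, a contradiction.

(b) There are $M$ slow cores with rate $1$ and delay $1/2$. Edge $e$ carries $\lfloor2Mb_e\rfloor+1$ flows of size $1/2$. The LP load of a port $v$ on a slow core is at most
\[
\sum_{e\ni v}\frac{1-z_e}{M}\Big(Mb_e+\frac12+\frac12\Big)\le1+\eps+o(1).
\]
Suppose that all busy times of an assignment are less than $5/2$. Again every port has at most two partners on the fast core. By Lemma~\ref{lem:tree}(b), some port has more than $2Mc=3M$ flows on the slow cores. Four of them share a core, which gives busy time at least $4\cdot\frac12+\frac12=\frac52$, a contradiction.

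(c) Let $u=29/60$, so that $1+c=5u$. There are $M$ slow cores with rate $1$ and delay $u$. Edge $e$ carries $\lfloor Mb_e/u\rfloor+1$ flows of size $u$. We add a star of $\lceil M/u\rceil+2$ flows of size $1/M$, and one \emph{long} flow of size $M^2/20$ between two new ports. The LP puts the long flow on the fast core, with LP load $\frac1{20}+\frac{19}{20}=1$. On a slow core, the LP load of a tree port is at most $1+\eps+o(1)$ as in (b), and that of a star port is at most $(\lceil M/u\rceil+2)(u+1/M)/M=1+o(1)$.

Suppose that the makespan is less than $29/10$. For large $M$, the long flow is then on the fast core. Since $\frac1{20}+3\cdot\frac{19}{20}=\frac{29}{10}$, inequality~\eqref{eq:coupling} shows that every port has at most two partners on the fast core. Let $n_q$ be the number of star flows on slow core $q$; then $\sum_q n_q\ge M/u$. Take the port given by Lemma~\ref{lem:tree}(b), and let $n'_q$ be the number of its flows on slow core $q$; then $\sum_q n'_q>Mc/u$. Hence
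\[
\sum_q(n_q+n'_q)>M(1+c)/u=5M,
\]
and some slow core has $n_q+n'_q\ge6$. By~\eqref{eq:coupling}, the makespan is at least $6u=29/10$, a contradiction.
\end{proof}

\subsection{Hardness and Heuristics}\label{sec:other}
An algorithm need not compare itself with $\TLP$. The next bound applies to all polynomial-time algorithms.

\begin{prop}\label{prop:np}
It is $\mathcal{NP}$-hard to approximate the makespan within any constant below $2$, even for one coflow, $\tau\le3$, and three OCS cores of arbitrary types.
\end{prop}
\begin{proof}
Fiala~\cite{Fiala03} proved that it is $\mathcal{NP}$-complete to decide whether a partial edge coloring of a cubic bipartite graph with colors $1,2,3$ extends to a proper edge coloring with these colors. We replace the precoloring by upper bounds $j_e$ on the colors of the edges. Let $P_j$ be a pendant edge with bound $j$, at whose new endpoint copies of $P_1,\dots,P_{j-1}$ are attached. By induction, $P_j$ has exactly one proper coloring within the bounds, and in it the first edge has color $j$. Give every uncolored edge the bound $3$. Delete every edge precolored $j$, and attach a copy of $P_j$ at each of its endpoints. The new graph is bipartite and has maximum degree $3$. It has a proper coloring within the bounds if and only if the precoloring extends.

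Let $B$ be a large integer. Core $q\in\{1,2,3\}$ has delay $1$ and rate $B^{4-q}$, and edge $e$ is a flow of size $B^{3-j_e}$. Its transmission time on core $q$ is at most $1/B$ if $q\le j_e$ and at least $1$ otherwise. A proper coloring within the bounds thus gives makespan at most $1+1/B$. Conversely, if the makespan is less than $2$, then every flow $e$ uses a core $q\le j_e$ and every port has at most one flow per core, so the assignment is such a coloring.
\end{proof}

The heuristic Greedy-R~\cite{Chen25} takes the flows in non-increasing order of size. It puts a flow $f$ with ports $i,j$ on a core $q$ that minimizes the \emph{score} $\max\{T_{iq},T_{jq}\}+\Delta_q$. Here the busy times refer to the flows assigned so far, and $\Delta_q$ is $d_f/r_q$, plus $\delta_q$ if the port pair has no flow on $q$ yet.

\begin{prop}\label{prop:greedy}
For every $N\ge2$ and $\eps>0$, there is an instance with $N$ inputs, $N$ outputs, one EPS core, and one OCS core of either type on which Greedy-R, with any single-core schedulers, has makespan at least $(N-\eps)\OPT$.
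\end{prop}
\begin{proof}
The EPS core has rate $1$. The OCS core has delay $1$ and rate $r>3N$. For $h=1,\dots,N$, batch $2h-1$ has $N+2h-1$ flows of size $1/(N+2h-1)$ on every pair $(i,i)$. For $h=1,\dots,N-1$, batch $2h$ has one flow of size $1/(N+2h)$ on every pair $(i,i+h\bmod N)$. Greedy-R handles the batches in order. The even batches together have less than one unit of data at each port.

By induction, odd batches go to the EPS core and even batches to the OCS core. Indeed, a flow of batch $2h-1$ has score at most $h$ on the EPS core and more than $h$ on the OCS core. A flow of batch $2h$ has score more than $h+1/(3N)$ on the EPS core and less than $h+1/r$ on the OCS core. The EPS core therefore needs time $N$. The opposite assignment needs a single OCS configuration and has makespan $1+N/r$. Taking $r$ large completes the proof.
\end{proof}

\section{Lower Bound for Minimizing the Total Weighted Completion Time}\label{sec:wct}
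We construct a small set of flows, called the \emph{gadget}, that no schedule completes much before time $9$, although a random schedule tends to complete each single flow early. The coflows of the hard instance are then spread over many copies of the gadget.

\subsection{The Gadget}
Let $B\ge2$ be an integer. The EPS core has rate $1$. The OCS core has rate $3B$ and delay $\delta=1-1/B$. The gadget has an input port $i_0$ and output ports $j_1,\dots,j_9$. Each pair $(i_0,j_h)$ carries a \emph{bundle} of $3B$ flows. Each port $j_h$ also receives $6B$ \emph{background} flows, each from an input port of its own. There are $K=81B$ flows, all of size $1/B$.

\begin{lem}\label{lem:slow}
Every schedule of the gadget has makespan at least $9\delta$, in either reconfiguration model and even if flows may be split.
\end{lem}
\begin{proof}
Otherwise, every port has at most eight partners on the OCS core. Then some bundle, say that of $j_h$, is sent entirely through the EPS core. So are all but at most eight background flows of $j_h$. This takes time at least $3+6-8/B>9\delta$.
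\end{proof}

Consider the following random schedule. Number the nine bundles in a uniformly random order and, independently, order all $K$ flows uniformly at random.
\begin{itemize}
\item For $h=1,\dots,7$, the OCS core is reconfigured during $[h-1,h-1/B]$ and sends bundle $h$ during $[h-1/B,h]$.
\item The EPS core sends bundle $8$ during $[0,3]$ and bundle $9$ during $[3,6]$.
\item Whenever an output port is not receiving a bundle through the EPS core, it receives its remaining background flows through the EPS core at full rate.
\end{itemize}
The flows of a bundle, and the background flows of a port, are sent one at a time in the chosen order. The schedule is non-splitting, is valid in both reconfiguration models, and ends by time $9$. Let $C_f$ be the completion time of flow $f$.

\begin{lem}\label{lem:fast}
The random schedule satisfies $\int_0^\infty\max_f\Pr[C_f>t]\,dt\le\frac{104}{27}+\frac1B$.
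\end{lem}
\begin{proof}
Let $X_f$ be the time at which a uniformly random point of the data of $f$ is sent. Every flow is sent in one interval of length at most $1/B$, so $C_f\le X_f+1/B$. For a bundle flow,
\[
\Pr[X_f\le t]\ \ge\ F_1(t):=\tfrac19\big(\min\{\lfloor t\rfloor,7\}+\tfrac13\min\{t,6\}\big).
\]
The background has total size $54$. It is sent at total rate $8$ during $[0,6]$ and at total rate $2$ during $[6,9]$. By symmetry, a background flow has $\Pr[X_f\le t]=F_2(t)$, where $F_2(t)=4t/27$ on $[0,6]$ and $F_2(t)=(18+t)/27$ on $[6,9]$.

On $[0,6]$ we have $F_1(t)\le(t+t/3)/9=F_2(t)$. On $[6,7)$ we have $F_1(t)=8/9\le F_2(t)$, and $F_1(t)=1$ for $t\ge7$. Therefore
\[
\int_0^\infty\max_f\Pr[X_f>t]\,dt\le\int_0^7(1-F_1)+\int_7^9(1-F_2)
=\frac{28+\frac32+\frac92}{9}+\frac2{27}=\frac{104}{27}.
\]
Passing from $X_f$ to $C_f$ adds at most $1/B$.
\end{proof}

\subsection{From the Gadget to Coflows}
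Write $[Q]=\{1,\dots,Q\}$. The following lemma is a form of the reduction in~\cite{KMTV11}. Appendix~\ref{app:ug} proves it in the form needed here.

\begin{lem}\label{lem:ug}
Assume the UGC. Fix $\eps>0$, integers $K,Q\ge2$, and vectors $a^1,\dots,a^Q\in[Q]^K$ such that $(a^1_f,\dots,a^Q_f)$ is a permutation of $[Q]$ for every $f\in[K]$. Given a set $U$ and a family $\mathcal H$ of $K$-tuples, each consisting of distinct elements of $U$, it is $\mathcal{NP}$-hard to distinguish the following cases.
\begin{itemize}
\item[Yes:] Some map $\chi:U\to[Q]\cup\{*\}$ takes each value in $[Q]$ at most $|U|/Q$ times and the value $*$ at most $(\eps+1/Q)|U|$ times, and for every $(u_1,\dots,u_K)\in\mathcal H$ there is an $\omega\in[Q]$ with $\chi(u_f)\in\{a^\omega_f,*\}$ for all $f$.
\item[No:] Every subset of $U$ of size at least $\eps|U|$ contains all entries of some tuple of $\mathcal H$.
\end{itemize}
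\end{lem}

\subsection{Analysis}
\begin{thm}\label{thm:wct}
Assume the UGC. On one EPS core and one OCS core, with unit weights and zero release times, it is $\mathcal{NP}$-hard to approximate $\sum_kC_k$ within any constant below $243/104>7/3$. If every port pair carries at most one flow, the same holds with $243/113>2.15$. Both statements hold in either reconfiguration model, and also if flows may be split.
\end{thm}
\begin{proof}
The random schedule has $Q=9!\,K!\ge B$ equally likely outcomes $S_1,\dots,S_Q$. For each flow $f\in[K]$, sort the outcomes by the completion time of $f$, breaking ties arbitrarily, and let $a_f^\omega\in[Q]$ be the rank of $S_\omega$. For $a\in[Q]$, let $D_a$ be the maximum over $f$ of the $a$-th smallest completion time of $f$, and let $D_*=9$. Then $S_\omega$ completes $f$ by time $D_{a^\omega_f}$ and also by time $D_*$. For each $f$ and $t$, the ranks at which $f$ completes after $t$ form a suffix of $[Q]$. Hence $|\{a\in[Q]:D_a>t\}|=Q\max_f\Pr[C_f>t]$. Integrating over $t$ and using Lemma~\ref{lem:fast} gives
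\begin{equation}\label{eq:mean}
\frac1Q\sum_{a=1}^QD_a\le\frac{104}{27}+\frac1B.
\end{equation}

Apply Lemma~\ref{lem:ug} to these vectors with $\eps=1/B$. The coflows are the elements of $U$. For every tuple $(u_1,\dots,u_K)\in\mathcal H$, create a copy of the gadget on new ports and give its flow $f$ to coflow $u_f$. The entries of a tuple are distinct, so a coflow has at most one flow per port pair. An element of $U$ without flows has completion time $0$.

In the Yes case, run on every copy the schedule $S_\omega$ that belongs to its tuple. The copies use disjoint ports and the same seven reconfiguration periods, so together they form a non-splitting schedule that is valid in both reconfiguration models. Coflow $u$ completes by $D_{\chi(u)}$. By~\eqref{eq:mean},
\[
\OPT\le\Big(\frac{104}{27}+\frac1B+9\Big(\frac1B+\frac1Q\Big)\Big)|U|\le\Big(\frac{104}{27}+\frac{19}B\Big)|U|.
\]
In the No case, take any schedule, possibly with splitting. By Lemma~\ref{lem:slow}, the set of coflows that complete before time $9\delta$ contains no tuple of $\mathcal H$. It thus has fewer than $|U|/B$ elements, and $\OPT\ge9(1-1/B)^2|U|$. As $B\to\infty$, the ratio of the two bounds tends to $243/104$.

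For the second statement, replace every bundle by one flow of size $3$, so that $K=54B+9$. Lemma~\ref{lem:slow} is unchanged. Such a flow has
\[
\Pr[C_f\le t]=\tfrac19\big(\min\{\lfloor t\rfloor,7\}+\min\{\lfloor t/3\rfloor,2\}\big),
\]
which is at most $F_1(t)$ and equals $1$ for $t\ge7$. The constant in Lemma~\ref{lem:fast} becomes $\frac{28+3+6}9+\frac2{27}=\frac{113}{27}$, and the rest of the proof is the same.
\end{proof}

\subsection{Discussion of the Bounds}
\textbf{What the bounds exclude.} By Theorem~\ref{thm:gap}, no algorithm for general networks, whatever its running time, has a guarantee below $2.9$ relative to $\TLP$. The LP certificate can thus report a ratio close to $2.9$ for an optimal schedule. With circuit reuse, no rounding can guarantee port busy times within a factor below $5/2$ of $\TLP$. Theorem~\ref{thm:wct} shows that adding one OCS core to one EPS core raises the approximation threshold of the WCT from $2$ to more than $7/3$. A proof of the UGC has been announced~\cite{UGT26}; we have kept it as an explicit hypothesis.

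\textbf{Limits of the constructions.} We have no matching upper bounds, but for two cores the remaining range is small. Given an assignment, round the transmission time of every port pair on an OCS core $q$ up to a multiple of $\delta_q$, as Reco-Sin does. Port $v$ then has at most $T_{vq}/\delta_q$ units of length $\delta_q$. By K\H{o}nig's edge coloring theorem, the core finishes by $2\max_vT_{vq}$. An EPS core finishes by $\max_vT_{vq}$, so $\OPT\le2\,\IP$. The heavy-core rounding of~\cite{Chen25} gives $\IP\le\min\{\tau,m\}\TLP$. Hence the integrality gap for two cores lies between $5/2$ and $4$. All our constructions need an OCS core and give no new bound for EPS-only networks.

\section{Concluding Remarks}\label{sec:conclusion}
The two endpoints of a flow suffice to force assignments in a network whose cores differ only in rate and delay. This yields an integrality gap of at least $2.9$ for the makespan LP on all-stop cores and, under the UGC, hardness $7/3$ for the total completion time on one EPS core and one OCS core. The exact gap and the exact approximation thresholds remain open. Since the forcing tree is refuted by propagating constraints from port to port, a relaxation that describes the joint assignment of all flows at a port may have a smaller gap. It is also open whether the makespan is hard to approximate within some factor above $2$.

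\appendix
\section{Proof of Lemma~\ref{lem:ug}}\label{app:ug}
\textbf{Unique Games.} An instance is a bipartite graph $(V,W,E)$, in which all vertices of $W$ have the same degree, with a permutation $\pi_{vw}$ of $[R]$ on every edge. A labeling $\sigma:V\cup W\to[R]$ satisfies an edge if $\sigma(v)=\pi_{vw}(\sigma(w))$. By Khot and Regev~\cite{KR08}, the UGC implies that for all $\eps,\gamma>0$ there is an $R$ for which the following cases are $\mathcal{NP}$-hard to distinguish. In the Yes case, some labeling satisfies all edges incident to a set $W'\subseteq W$ with $|W'|\ge(1-\eps)|W|$. In the No case, every labeling satisfies at most a $\gamma$ fraction of the edges. A random labeling shows that $R\ge1/\gamma$ in the No case.

\textbf{Correlated spaces.} Let $\Omega=[Q]\cup\{*\}$. Define a distribution $\mu$ on $\Omega^K$ by choosing $\omega\in[Q]$ uniformly and replacing each entry of $a^\omega$ by $*$ independently with probability $1/(2Q+1)$. All marginals of $\mu$ equal one distribution $\nu$. For $g:\Omega^R\to[0,1]$, the influence $\Inf_i(g)$ is the expected variance of $g$ under $\nu^R$ when all coordinates but the $i$-th are fixed.

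Split $[K]$ into two nonempty parts. If a function of the first part equals a function of the second part $\mu$-almost surely, then both are constant, because replacing either part by stars stays in the support. The space is finite, so the maximal correlation between the two parts is less than $1$. Under this condition, Mossel's theorem~\cite[Theorem~1.14]{Mossel10} gives constants $\Gamma,\theta>0$, depending only on $\mu$ and $\eps$, such that for all $R$ and all $g:\Omega^R\to[0,1]$,
\begin{equation}\label{eq:mossel}
\E_{\nu^R}[g]\ge\eps/2\ \text{ and }\ \max_i\Inf_i(g)\le\theta
\quad\Longrightarrow\quad\E\Big[\prod_{f=1}^Kg(x^f)\Big]\ge\Gamma.
\end{equation}
Here the $R$ columns $(x^1_i,\dots,x^K_i)$ are independent samples of $\mu$.

\textbf{Noise.} Let $\eta=1/(2Q+2)$. For $x\in\Omega^R$, obtain $\tilde x$ by replacing each coordinate by $*$ independently with probability $\eta$. If $x\sim\nu^R$, then $\tilde x$ is uniform on $\Omega^R$. Put $(Ph)(x)=\E[h(\tilde x)]$. We claim that
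\begin{equation}\label{eq:influence}
\textstyle\sum_i\Inf_i(Ph)\le1/\eta\qquad\text{for every } h:\Omega^R\to[0,1].
\end{equation}
For $R=1$, we have $P\phi=(1-\eta)\phi+\eta\phi(*)$. Thus $P$ fixes constants and maps a function $\phi$ of uniform mean zero to a function of $\nu$-mean zero, with
\[
\E_\nu[(P\phi)^2]=(1-\eta)^2\,\mathrm{Var}_\nu(\phi)\le(1-\eta)\,\E_{\mathrm{unif}}[\phi^2].
\]
By taking tensor products, $P$ maps the component $h_S$ of the orthogonal (Efron--Stein) decomposition of $h$ under the uniform measure to the component $(Ph)_S$ under $\nu^R$, and $\|(Ph)_S\|^2\le(1-\eta)^{|S|}\|h_S\|^2$. Now~\eqref{eq:influence} follows from $\sum_i\Inf_i(Ph)=\sum_S|S|\,\|(Ph)_S\|^2$ and $k(1-\eta)^k\le1/\eta$.

\textbf{Reduction.} Let $U=W\times\Omega^R$, and write $(x\circ\pi)_i=x_{\pi(i)}$. Generate a tuple as follows. Let $v\in V$ be the endpoint of a uniformly random edge, and choose $K$ edges $vw_1,\dots,vw_K$ at $v$ uniformly and independently. Sample $x^1,\dots,x^K$ as in~\eqref{eq:mossel}, apply the noise independently to each, and set $u_f=(w_f,\tilde x^f\circ\pi_{vw_f})$. Let $\mathcal H$ consist of all possible outcomes $(u_1,\dots,u_K)$ with distinct entries. Since $K$, $Q$, and $R$ are constants, this takes polynomial time.

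\textbf{Yes case.} Set $\chi(w,x)=x_{\sigma(w)}$ for $w\in W'$ and $\chi(w,x)=*$ otherwise. The bounds on the numbers of occurrences are immediate. In every tuple, $\chi(u_f)$ is $*$ or $\tilde x^f_{\sigma(v)}$. Hence the index $\omega$ that generated column $\sigma(v)$ has the required property.

\textbf{No case.} Suppose that a set $A\subseteq U$ with $|A|\ge\eps|U|$ contains no tuple of $\mathcal H$. Let $h_w(x)$ indicate whether $(w,x)\in A$, and let $g_v(x)=\E_w[(Ph_w)(x\circ\pi_{vw})]$, where $vw$ is a random edge at $v$. The probability that all entries of the random tuple lie in $A$ is $\E_v\E[\prod_fg_v(x^f)]$. This event requires two equal entries. Given the edges and the indices $\omega$ of all columns, the strings $\tilde x^f$ are independent, and each takes any fixed value with probability at most $(Q/(Q+1))^R$. For sufficiently small $\gamma$, therefore,
\[
\E_v\E\Big[\prod_fg_v(x^f)\Big]\le K^2\Big(\frac Q{Q+1}\Big)^{1/\gamma}\le\frac{\eps\Gamma}4.
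\]
So the inner expectation is at least $\Gamma$ with probability at most $\eps/4$ over $v$. On the other hand, $\E_v\E[g_v]=|A|/|U|\ge\eps$, so $\E[g_v]\ge\eps/2$ with probability at least $\eps/2$. By~\eqref{eq:mossel}, with probability at least $\eps/4$ the function $g_v$ has a coordinate of influence more than $\theta$. Take this coordinate as $\sigma(v)$.

Influence is convex in the function and is at most $1$. For each such $v$, at least a $\theta/2$ fraction of its edges $vw$ therefore satisfy $\Inf_j(Ph_w)\ge\theta/2$ for $j=\pi_{vw}^{-1}(\sigma(v))$. By~\eqref{eq:influence}, each $w$ has at most $2/(\theta\eta)$ coordinates of influence at least $\theta/2$. Choose $\sigma(w)$ uniformly among them, and choose all remaining labels arbitrarily. The expected fraction of satisfied edges is at least $\eps\theta^2\eta/16$. This constant does not depend on $\gamma$, so choosing $\gamma$ smaller gives a contradiction.\qed

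\end{document}
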